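# Grid-Forming Storage Networks: Necessary and Sufficient Conditions for Damping Enhancement on Explicit Droop Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when lowering the droop gain of grid-forming storage improves the damping of electromechanical modes. The setting is the linearized model of Chatterjee et al., with swing-equation generators, first-order droop inverters, and a symmetric positive semidefinite network Jacobian. Those authors gave a necessary condition for sufficiently large gains. We consider an isolated oscillatory mode, or the mean of an isolated group of modes. The sign of one gain-independent coefficient, if nonzero, is shown to decide the question at every gain above an explicit threshold. A second coefficient does the same below another threshold. Both thresholds contain the constant $1+\sqrt2$, which is optimal. We also prove that the total decay rate of all slow modes grows as the droop is lowered, down to an explicit limit that requires no separation between modes and is attained by a two-bus network.

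## I. Introduction

Storage connected through droop-controlled grid-forming inverters (GFMs) can damp the inter-area oscillations of synchronous generators (SGs). The effective droop gain of a unit is its droop setting divided by its capacity, so lowering the setting and enlarging the unit have the same effect. This effect is not always beneficial. Simulations in [1] show damping that first improves and then deteriorates as the gain decreases. A designer therefore needs to know on which ranges of gain the trend is guaranteed.

Chatterjee et al. [1] studied this question for networks containing both SGs and GFMs. Their main theorem is a necessary condition for damping enhancement. It applies to sufficiently large gains, without specifying how large, and assumes that the modal frequency is insensitive to the gain. Subsequent root-locus analyses [2], [3] give explicit decay rates when all buses have proportional dynamics, which excludes a mixture of second-order SGs and first-order GFMs. The conditions in [4] allow heterogeneous devices, but they confine the poles to a region without determining which way the poles move.

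Related questions arise in vibration theory. Main and Krenk [5] approximate eigenvalue loci by interpolating between free and locked dampers. Figotin and Welters [6], [7] prove that the spectrum splits into two groups above an explicit loss threshold, and they describe the damping asymptotically. Gholami and Sun [8] prove a monotonicity property of the set of purely imaginary eigenvalues. We know of no earlier result that fixes the sign of the damping sensitivity on an explicit range of gains for general mixed networks.

In this paper, we obtain such results for the model of [1], with arbitrary inertias and nonnegative machine damping.

- Theorem 1 gives necessary and sufficient conditions on explicit high-gain and low-gain ranges, provided a first-order coefficient is nonzero. It needs no assumption on frequency sensitivity or on the number of storage units. The coefficient comes from standard perturbation theory [9]. The new content is the range on which its sign persists, and the optimality of the constant $1+\sqrt2$.
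- Theorem 2 shows that the total decay rate of the slow modes is strictly monotone above a sharp explicit gain, however closely the modes are spaced.

The first result comes from allowing complex gains, so that passivity constrains the decay rate as a harmonic function. Without machine damping, this leads to the classical typically real functions, whose radius of starlikeness is $\sqrt2-1$ by a theorem of Kirwan [10]. That theory is the origin of our constant.

Section II states an inequality for harmonic functions, and Section III describes the model. Section IV contains the main results. Section V constructs networks that show their sharpness, and Section VI concludes.

## II. Preliminaries

**Notations.** The imaginary unit is $j$. Transpose and conjugate transpose are written $(\cdot)^\top$ and $(\cdot)^H$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{spr}$ for the spectral radius. Eigenvalues and zeros are counted with multiplicity. A *contour* is a positively oriented, piecewise smooth Jordan curve in the open upper half-plane. Throughout,
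$$\kappa:=1+\sqrt2 .$$

**Proposition 1.** *Let $d\ge0$, and let $h$ be real and harmonic on a neighborhood of the closed unit disc. Suppose that, in this disc, $h(z)\ge0$ when $\Re z\ge0$ and $h(z)\le d$ when $\Re z\le0$. Let $h'$ denote the derivative along the real axis. If $t>0$ and*
$$|h'(0)|\,(1/t-\kappa)>10\,d, \tag{1}$$
*then $h'(t)\,h'(0)>0$.*

*Proof.* See the Appendix. ∎

## III. System Description

### A. Generator, Inverter, and Network Models

Consider $n_g$ SGs and $n_i$ GFM storage units. Let $\delta_g$, $\omega_g$, and $\delta_i$ be the deviations of the SG angles, SG speeds, and GFM angles. The linearized model of [1] has state $(\delta_g,\omega_g,\delta_i)$ and system matrix
$$
A(m_p)=\begin{bmatrix}0&I&0\\-M^{-1}K_{gg}&-M^{-1}D&-M^{-1}K_{gi}\\-m_pK_{ig}&0&-m_pK_{ii}\end{bmatrix}. \tag{2}
$$
Here $M\succ0$ and $D\succeq0$ are the diagonal inertia and damping matrices, and $m_p>0$ is the droop gain. We set
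$$d:=\max_k D_k/M_k .$$
The following assumption is in force throughout.

**Assumption 1 (Network).** *The real matrix $K=\begin{bmatrix}K_{gg}&K_{gi}\\K_{ig}&K_{ii}\end{bmatrix}$ is symmetric and positive semidefinite, $K_{gi}\ne0$, and $K_{ii}\succeq\gamma_lI$ for some $\gamma_l>0$.*

This is weaker than the network assumptions of [1], which require $K\succ0$ and full column rank of $K_{ig}$.

**Remark 1.** Unequal droops $m_pS$, with $S\succ0$ diagonal and fixed, are also covered. Replacing $\delta_i$ by $S^{-1/2}\delta_i$ gives (2) with blocks $K_{gi}S^{1/2}$ and $S^{1/2}K_{ii}S^{1/2}$.

### B. Free and Locked Modes

Define
$$\Psi:=K_{ii}^{-1}K_{ig},\qquad U_1:=\Psi^\top\Psi,\qquad L:=K_{gg}-K_{gi}\Psi\succeq0,$$
$$P_\infty(\lambda):=\lambda^2M+\lambda D+L,\qquad P_0(\lambda):=\lambda^2M+\lambda D+K_{gg}.$$
The zeros of $\det P_\infty$ are the *free modes*. They correspond to $m_p=\infty$, where the storage exchanges no power. The zeros of $\det P_0$ are the *locked modes*. They correspond to $m_p=0$, where the GFM angles are fixed.

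The transfer matrix of the grid from storage power to storage frequency, and its inverse, are
$$
Z(\lambda):=\lambda\left[K_{ii}^{-1}+\Psi P_\infty(\lambda)^{-1}\Psi^\top\right],\qquad
Y(\lambda):=\frac1\lambda\left[K_{ii}-K_{ig}P_0(\lambda)^{-1}K_{gi}\right]. \tag{3}
$$
Neither depends on $m_p$.

### C. Damping of Oscillation Modes

If a contour $\mathcal C$ encloses the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A(m_p)$, their mean decay rate is
$$\sigma(m_p):=-\frac1N\sum_{k=1}^N\Re\lambda_k .$$
We say that *lowering the droop enhances damping at $m_p$* if $\sigma'(m_p)<0$. For $N=1$, this is the property studied in [1, Theorem 1].

## IV. Main Results: Eigenvalue Motion and Damping

### A. Characterization of the Enclosed Eigenvalues

Call $\mathcal C$ a *free contour* if it encloses $N\ge1$ free modes and passes through none. Define a *locked contour* in the same way. For these two kinds of contour, respectively, set
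$$\rho_\infty:=\max_{\mathcal C}\operatorname{spr}Z,\qquad \chi_\infty:=\Re\,\frac1{2\pi jN}\oint_{\mathcal C}\operatorname{tr}Z(\lambda)\,\mathrm d\lambda,$$
$$\rho_0:=\max_{\mathcal C}\operatorname{spr}Y,\qquad \chi_0:=\Re\,\frac1{2\pi jN}\oint_{\mathcal C}\operatorname{tr}Y(\lambda)\,\mathrm d\lambda .$$
In the next two lemmas the gain is complex, and $c:=1/m_p$.

**Lemma 1 (Continuation).** *A free contour encloses exactly $N$ eigenvalues of $A$ whenever $|c|\rho_\infty<1$. The function $\sigma$ extends to a harmonic function of $c$ on this disc, with derivative $\chi_\infty$ along the real axis at $c=0$. The same statements hold for a locked contour with $(m_p,\rho_0,\chi_0)$ in place of $(c,\rho_\infty,\chi_\infty)$.*

*Proof.* For $c\neq0$, eliminating $\omega_g$ shows that the eigenvalues of $A$ are the zeros of $\det P(\cdot,c)$, where
$$P(\lambda,c):=\begin{bmatrix}P_0(\lambda)&K_{gi}\\K_{ig}&c\lambda I+K_{ii}\end{bmatrix}.$$
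The lower-right block of $P(\lambda,0)^{-1}$ is $Z(\lambda)/\lambda$. Hence
$$\det P(\lambda,c)=\det K_{ii}\,\det P_\infty(\lambda)\,\det\big(I+cZ(\lambda)\big).$$
This has no zero on $\mathcal C$ when $|c|\rho_\infty<1$. By the argument principle, the number of enclosed zeros is constant, and their sum
$$s(c)=\frac1{2\pi j}\oint_{\mathcal C}\lambda\,\partial_\lambda\log\det P(\lambda,c)\,\mathrm d\lambda$$
is holomorphic. Differentiating and integrating by parts gives $s'(0)=-(2\pi j)^{-1}\oint_{\mathcal C}\operatorname{tr}Z\,\mathrm d\lambda$. Since $\sigma=-\Re s/N$, the first claim follows.

For a locked contour, apply the same argument to
$$\det M\,\det(\lambda I-A)=\lambda^{n_i}\det P_0(\lambda)\,\det\big(I+m_pY(\lambda)\big). \tag{4}$$
∎

**Lemma 2 (Passivity).** *Let $m_p\ne0$, and let $\lambda\ne0$ be an eigenvalue of $A(m_p)$. If $\Re m_p\ge0$, then $-\Re\lambda\ge0$. If $\Re m_p\le0$, then $-\Re\lambda\le d$.*

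*Proof.* Take $q=(x,y)\ne0$ with $P(\lambda,c)q=0$. The real part of $q^HPq/\lambda=0$ reads
$$(-\Re\lambda)\left(x^HMx+\frac{q^HKq}{|\lambda|^2}\right)=x^HDx+(\Re c)\,\|y\|^2 .$$
The bracket is at least $x^HMx$. It is also positive when $x=0$, because $K_{ii}\succ0$. Both claims follow, since $0\preceq D\preceq dM$ and $\Re c$ has the sign of $\Re m_p$. ∎

The coefficients are easy to evaluate. At a simple free mode $\lambda$ with $P_\infty(\lambda)x=0$, $x\neq0$, the symmetric matrix $P_\infty^{-1}$ has residue $xx^\top/\big(x^\top(2\lambda M+D)x\big)$. Thus, for $N=1$,
$$\chi_\infty=\Re\,\frac{\lambda\,x^\top U_1x}{x^\top(2\lambda M+D)x}. \tag{5}$$
If $D=dM$, the enclosed modes $\lambda_k$ have real $M$-orthonormal shapes $x_k$. Summing residues over the free or locked modes, respectively, gives
$$\chi_\infty=\frac1{2N}\sum_k\|\Psi x_k\|^2,\qquad \chi_0=\frac1{2N}\sum_k\frac{\|K_{ig}x_k\|^2}{|\lambda_k|^2}. \tag{6}$$

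### B. Sensitivity to the Droop Gain

**Theorem 1 (Damping).**

*(i) Let $\mathcal C$ be a free contour with $\chi_\infty\ne0$. At every gain*
$$m_p>\kappa\rho_\infty+\frac{10\,d\,\rho_\infty^2}{|\chi_\infty|}, \tag{7}$$
*we have $\sigma'(m_p)\ne0$, and lowering the droop enhances damping if and only if $\chi_\infty>0$.*

*(ii) Let $\mathcal C$ be a locked contour with $\chi_0\ne0$. At every gain with*
$$\frac1{m_p}>\kappa\rho_0+\frac{10\,d\,\rho_0^2}{|\chi_0|}, \tag{8}$$
*we have $\sigma'(m_p)\ne0$, and lowering the droop enhances damping if and only if $\chi_0<0$.*

*(iii) In neither statement can $\kappa=1+\sqrt2$ be replaced by a smaller constant, even for $D=0$, $N=1$, and one storage unit.*

*Proof.* For (i), choose $\rho>\rho_\infty$ such that (7) still holds with $\rho$ in place of $\rho_\infty$. Let $h(z)$ be the value of $\sigma$ at $c=z/\rho$. By Lemma 1, $h$ is harmonic near the closed unit disc and $h'(0)=\chi_\infty/\rho$. By Lemma 2, and by continuity at $z=0$, it satisfies the bounds required in Proposition 1.

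For $t=\rho/m_p$, inequality (1) is exactly (7) with $\rho$ in place of $\rho_\infty$. Hence $h'(t)$ is nonzero and has the sign of $\chi_\infty$. The claim follows from $\sigma'(m_p)=-\rho\,h'(t)/m_p^2$.

For (ii), choose $\rho>\rho_0$ in the same way, let $h(z)$ be the value of $\sigma$ at gain $z/\rho$, and take $t=\rho m_p$. Then $\sigma'(m_p)=\rho\,h'(t)$ is nonzero and has the sign of $\chi_0$.

Part (iii) is proved in Section V-A. ∎

**Remark 2.** The necessary condition of [1, Theorem 1] is
$$m_p\,\lambda_{\max}(\Theta_{1,h})+\lambda_{\max}(\Theta_{2,h})>0. \tag{9}$$
Here $\Theta_{1,h}$ is the Hermitian part of $U_1(2|\lambda|^2M+\lambda D)$, and $\Theta_{2,h}$ is bounded for bounded $\lambda$. If $|\lambda|>d/2$, then
$$\operatorname{tr}\Theta_{1,h}=\sum_k(U_1)_{kk}\big(2|\lambda|^2M_k+D_k\Re\lambda\big)>0 .$$
So an eigenvalue that tends to a free mode of modulus above $d/2$ satisfies (9) at all large gains, whichever way it moves. Theorem 1(i) distinguishes the two directions, and Section V-B shows that both occur.

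**Remark 3.** Suppose $D=dM$ and $K_{ig}$ has full column rank. By (6), both coefficients are positive. Lowering the droop then improves damping throughout (7) and degrades it throughout (8). For this case, the two trends simulated in [1] are proved on explicit ranges.

### C. Design Bounds from Network Data

Let $\omega_1\le\dots\le\omega_{n_g}$ be the eigenvalues of $\Lambda:=(M^{-1/2}LM^{-1/2})^{1/2}$. These are the undamped free frequencies. Put $\tilde D:=M^{-1}D$ and $u:=\lambda_{\max}(M^{-1}U_1)$.

**Corollary 1 (Frequency Band).** *Suppose the band $[\omega_-,\omega_+]$ contains $N\ge1$ of the $\omega_k$, and the others lie at distance at least $\Delta$ from it, where $d<\Delta\le\omega_-$. The points at distance $\Delta/2$ from the segment $-d/2+j[\omega_-,\omega_+]$ form a free contour enclosing $N$ modes. For this contour, Theorem 1(i) holds with $\rho_\infty$ replaced by*
$$\bar\rho:=\frac{\omega_++\Delta}{\gamma_l}+\frac{2u}{\Delta-d}. \tag{10}$$

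*Proof.* The free modes are the eigenvalues of $A_f:=\begin{bmatrix}0&\Lambda\\-\Lambda&-\tilde D\end{bmatrix}$. Write $A_f+\frac d2I=B+E$, where $B$ is skew-symmetric with eigenvalues $\pm j\omega_k$, and $E$ is diagonal with $\|E\|\le d/2$.

For $\lambda$ on the contour, $\lambda+d/2$ is at distance at least $\Delta/2$ from the spectrum of $B$. Therefore
$$\big\|\big((\lambda+d/2)I-B-\theta E\big)^{-1}\big\|\le\frac2{\Delta-d},\qquad 0\le\theta\le1 .$$
Varying $\theta$ shows that the contour encloses $N$ free modes. The lower-right block of $(\lambda I-A_f)^{-1}$ is $\lambda M^{1/2}P_\infty^{-1}M^{1/2}$. Also, $\|\Psi M^{-1/2}\|^2=u$ and $|\lambda|\le\omega_++\Delta$. Thus (3) gives $\|Z\|\le\bar\rho$ on the contour. ∎

Dependence on the spacing $\Delta$ is unavoidable for individual modes, as Section V-C shows. It disappears when all slow modes are taken together. Define
$$G:=M^{-1/2}K_{gi}K_{ii}^{-1/2},\qquad g:=\|G\|>0,\qquad \Omega^2:=\lambda_{\max}(M^{-1}K_{gg}).$$

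**Theorem 2 (Total Damping).** *Let $r:=\max\{\omega_{n_g},\,d+g\}$. Then*
$$m^\sharp:=\frac1{\gamma_l}\left(r+\frac{g^2}{r-d}\right)\le\frac{2\Omega+d}{\gamma_l}. \tag{11}$$
*For every $m_p>m^\sharp$, exactly $2n_g$ eigenvalues of $A$ satisfy $\Re\lambda>-(m_p\gamma_l+d)/2$. These slow eigenvalues tend to the free modes as $m_p\to\infty$. Their total decay rate $\Sigma(m_p):=-\sum\Re\lambda$ satisfies*
$$\Sigma'(m_p)<0\qquad\text{for all }m_p>m^\sharp.$$
*For any $\gamma_l,\Omega>0$ and $d\ge0$, no threshold smaller than $(2\Omega+d)/\gamma_l$ is valid for all networks with these parameters.*

*Proof.* Since $\Lambda^2+GG^\top=M^{-1/2}K_{gg}M^{-1/2}$, we have $g,\omega_{n_g}\le\Omega$, and so $r\le\Omega+d$. The function $r+g^2/(r-d)$ increases for $r\ge d+g$. This gives (11).

Write $C:=K_{ii}$, $\mu:=m_p\gamma_l$, and $t:=g/(r-d)\le1$. The hypothesis $m_p>m^\sharp$ gives
$$(\mu-d)\,t>(1+t^2)\,g,\qquad \mu-gt>r\ge\omega_{n_g}. \tag{12}$$
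In the variables $\xi=\Lambda M^{1/2}\delta_g$, $v=M^{1/2}\omega_g$, and $e=C^{-1/2}(K_{ig}\delta_g+C\delta_i)$, the system matrix is
$$\tilde A=\begin{bmatrix}0&\Lambda&0\\-\Lambda&-\tilde D&-G\\0&G^\top&-m_pC\end{bmatrix}.$$
It is similar to $A$ when $L\succ0$. By continuity, the two matrices have the same characteristic polynomial when $L\succeq0$.

*Step 1: The fast subspace.* Let $\beta:=(\mu+d)/2$ and $J_t:=\operatorname{diag}(-I,-I,t^2I)$. For real $w=(\xi,v,e)\ne0$, (12) gives
$$w^\top J_t(\tilde A+\beta I)w\le-\beta\|\xi\|^2-\frac{\mu-d}2\big(\|v\|^2+t^2\|e\|^2\big)+(1+t^2)g\|v\|\|e\|<0 .$$
The inertia theorem [11] states that if $J$ is symmetric and $JB+B^\top J\prec0$, then $B$ has no imaginary eigenvalue and has as many stable eigenvalues as $J$ has positive ones. Hence $\tilde A$ has $n_i$ fast eigenvalues with $\Re\lambda<-\beta$ and $2n_g$ slow ones with $\Re\lambda>-\beta$. As $c\to0$, $2n_g$ zeros of $\det P(\cdot,c)$ tend to the free modes, so these are the slow eigenvalues.

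On the fast invariant subspace, $w^\top J_tw$ decreases strictly to zero along nonzero solutions of $\dot w=(\tilde A+\beta I)w$. It is therefore positive there. So this subspace is the range of a matrix
$$W=\begin{bmatrix}X\\V\\I\end{bmatrix},\qquad X^\top X+V^\top V\prec t^2I .$$
Writing $\tilde AW=-WF$, with $F$ invertible, we obtain
$$XF=-\Lambda V,\qquad VF=\Lambda X+\tilde DV+G,\qquad F=m_pC-G^\top V. \tag{13}$$
In particular $V\ne0$, since otherwise $X=0$ and $G=0$.

*Step 2: A trace inequality.* Let $J:=\operatorname{diag}(I,-I,I)$. The matrix $J\tilde A$ is symmetric, so $W^\top J\tilde A=-F^\top W^\top J$. As the fast and slow spectra are disjoint, $W^\top J$ annihilates the slow subspace. Moreover,
$$H:=W^\top JW=I+X^\top X-V^\top V\succ0 .$$
The fast spectral projector is thus $\Pi=WH^{-1}W^\top J$. The sum of the fast eigenvalues has derivative $\operatorname{tr}(\Pi\tilde A')=-\operatorname{tr}(CH^{-1})$, and the sum of all eigenvalues has derivative $-\operatorname{tr}C$. Using $H^{-1}\succeq2I-H$, we find
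$$\Sigma'=\operatorname{tr}\big(C(I-H^{-1})\big)\le\operatorname{tr}\big(C(H-I)\big)=\|XC^{1/2}\|_F^2-\|VC^{1/2}\|_F^2. \tag{14}$$

*Step 3: The sign.* Put $\hat F:=C^{-1/2}FC^{1/2}$. For any vector $y$, (13) and $\|V\|\le t$ give
$$\|\hat Fy\|\ge m_p\|Cy\|-\frac{gt}{\sqrt{\gamma_l}}\|C^{1/2}y\|\ge\frac{\mu-gt}{\sqrt{\gamma_l}}\|C^{1/2}y\|\ge(\mu-gt)\|y\| .$$
Also $XC^{1/2}=-\Lambda VC^{1/2}\hat F^{-1}$. By (12) and $V\neq0$,
$$\|XC^{1/2}\|_F\le\frac{\omega_{n_g}}{\mu-gt}\,\|VC^{1/2}\|_F<\|VC^{1/2}\|_F .$$
Now (14) yields $\Sigma'<0$.

*Step 4: Sharpness.* Take one SG and one GFM with $K=\gamma_l\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, $M=\gamma_l/\Omega^2$, and $D=dM$. The eigenvalues are $0$ and the roots of $(\lambda+d)(\lambda+\mu)+\Omega^2$. For $\mu$ slightly below $2\Omega+d$, both roots have real part $-(\mu+d)/2$. The slow-fast separation then fails, and lowering the droop reduces the decay rate of every nonzero eigenvalue. ∎

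For $d=0$, the separation in Step 1 is a modal dichotomy of the kind proved in [7]. Steps 2 and 3 show that the total damping is monotone on the whole stated range.

For sizing, consider units of equal capacity with droop setting $\hat m_p$. Enlarging them increases the total decay rate as long as each capacity stays below $\hat m_p\gamma_l/(2\Omega+d)$.

## V. Example Networks and Sharpness Studies

In each example, $K$ is a weighted graph Laplacian plus a nonnegative diagonal matrix, which represents ties to an infinite bus.

### A. Optimality of the Constant: Proof of Theorem 1(iii)

The Koebe function $k(z)=z/(1-z)^2$ maps the unit disc conformally onto $\mathbb C\setminus(-\infty,-1/4]$. Its inverse is
$$\varphi(s)=\frac{\sqrt{1+4s}-1}{\sqrt{1+4s}+1}.$$
Take $f=\varphi$ for part (i) and $f=-1/\varphi$ for part (ii). Fix $r\in(1/\kappa,1)$, and let $\Gamma:=k(\{|z|=r\})$.

*Approximation.* In both cases, $f$ maps the upper half-plane into itself and is bounded at infinity. The Nevanlinna representation [12] therefore has the form
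$$f(s)=\alpha+\int\left(\frac1{\tau-s}-\frac\tau{1+\tau^2}\right)\mathrm d\nu(\tau),$$
where $\alpha$ is real, $\nu\ge0$, and $\int(1+\tau^2)^{-1}\mathrm d\nu<\infty$. The measure is supported on $(-\infty,-1/4]$, apart from an atom at $0$ in case (ii).

Approximate the integral by Riemann sums, keeping that atom as one term. Any real constant $\alpha'$ is the limit of $|\alpha'|T/(\pm T-s)$ as $T\to\infty$, for a suitable choice of sign. Thus $f$ is a uniform limit near $\Gamma$ of finite sums
$$\sum_l\frac{\nu_l}{\tau_l-s},\qquad \nu_l>0,\quad\tau_l\in\mathbb R .$$
No node $\tau_l$ lies inside $\Gamma$, except the single node $0$ in case (ii).

*Realization.* We realize such a sum as a reactance function in Foster's form [13]. Connect one storage unit to an infinite bus with weight $1$, and to SG $l$ with weight $2\nu_l$. Set $D=0$ and $M_l=2\nu_l/(\omega+\tau_l)^2$, with $\omega$ large. By (3),
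$$-jY\big(j(\omega+s)\big)=\sum_l\frac{\nu_l}{\tau_l-s}-\sum_l\frac{\nu_l}{2\omega+\tau_l+s}-\frac1{\omega+s}.$$
The last two terms vanish as $\omega\to\infty$. We obtain a sequence of networks for which the functions $f_n(s):=-jY(j(\omega+s))$ converge to $f$ uniformly near $\Gamma$.

*Eigenvalue motion.* Use the contour $j(\omega+\Gamma)$. In case (i), it encloses no locked mode and, for large $n$, one free mode, which is the zero of $Y$. In case (ii), it encloses one locked mode. Since $|\varphi|=r$ on $\Gamma$, the relevant number $\rho_\infty$ or $\rho_0$ tends to $1/r$.

Put $t=1/m_p$ in case (i) and $t=m_p$ in case (ii). By (4), the enclosed eigenvalue is $j(\omega+s_n(t))$, where $s_n(t)$ solves
$$f_n(s)=jt\quad\text{in case (i)},\qquad s\big(1+jt\,f_n(s)\big)=0\quad\text{in case (ii)}.$$
In both cases, the only solution of the limiting equation inside $\Gamma$ is $k(jt)$. By Hurwitz's theorem, $s_n(t)\to k(jt)$ locally uniformly for complex $|t|<r$, so the derivatives converge too. For real $t$ we have $\sigma=\Im s_n(t)$, and hence
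$$\frac{\mathrm d\sigma}{\mathrm dt}\longrightarrow\frac{\mathrm d}{\mathrm dt}\,\frac{t(1-t^2)}{(1+t^2)^2}=\frac{1-6t^2+t^4}{(1+t^2)^3}.$$
The limit equals $1$ at $t=0$ and is negative for $1/\kappa<t<r$.

Given $\kappa'<\kappa$, choose $1/\kappa<t<r<1$ with $r/t>\kappa'$. For large $n$, the corresponding gain satisfies (7) or (8) with $\kappa'$ in place of $\kappa$. The relevant coefficient $\chi_\infty$ or $\chi_0$ is positive, yet $\mathrm d\sigma/\mathrm dt<0$. The conclusion therefore fails for $\kappa'$. ∎

### B. Non-Uniform Machine Damping

Take two SGs and one GFM with
$$M=\tfrac12I,\quad D=\operatorname{diag}(\eta,0),\quad L=\tfrac12\begin{bmatrix}3&-1\\-1&3\end{bmatrix},\quad K_{ii}=1,\quad K_{gi}=-\tfrac12\begin{bmatrix}1+\theta\eta\\1-\theta\eta\end{bmatrix},$$
where $|\theta|\le2$ and $\eta>0$ is small. In the basis $(1,1),(1,-1)$, the characteristic equation is
$$(\lambda^2+\eta\lambda+2+z)(\lambda^2+\eta\lambda+4+\theta^2\eta^2z)=\eta^2(\lambda+\theta z)^2,\qquad z=\frac{c\lambda}{1+c\lambda}.$$
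The root near $2j$ is analytic in $(\eta,\theta,c)$ for small $\eta$ and $c$. It satisfies
$$\lambda^2+\eta\lambda+4=\eta^2\left[2-\frac{2jc\,(\theta+j)^2}{1+jc}\right]+O(\eta^3).$$
For real $c$, it follows that
$$\sigma-\sigma|_{c=0}=\frac{\eta^2\,c\,(\theta^2-1+2\theta c)}{2(1+c^2)}+O(\eta^3),$$
and this expansion may be differentiated in $c$. It has two consequences.

First, $\chi_\infty=\eta^2(\theta^2-1)/2+O(\eta^3)$ takes both signs. For $\theta=0$, lowering the droop degrades this mode at every gain in (7), although (9) holds at all large gains. By continuity, $\chi_\infty$ stays negative if we add grounded, weakly coupled storage units to meet the rank assumption of [1]. Thus (9) is not sufficient.

Second, fix a small $\eta$ and let $\theta$ range over $[-2,-1/2]$. Then $\chi_\infty$ changes sign, while the coefficient $\sigma_2$ of $c^2$ stays below $-\eta^2/4$. As $\chi_\infty\to0^+$, the derivative $\mathrm d\sigma/\mathrm dc=\chi_\infty+2\sigma_2c+O(c^2)$ vanishes at a gain of order $1/\chi_\infty$. Meanwhile, $\rho_\infty$ stays bounded on a fixed small circle around $2j$. So a term of order $1/|\chi_\infty|$ is needed in (7).

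### C. Grid Strength and Modal Spacing

Given $u,\gamma_l>0$ and $0<\Delta<\omega$, take
$$M=\frac1uI,\qquad D=0,\qquad L=\frac1u\begin{bmatrix}(\omega+\Delta)^2&-\epsilon\\-\epsilon&\omega^2\end{bmatrix},$$
and attach one GFM to the first SG with weight $\gamma_l$. The characteristic equation is
$$\left(\lambda^2+(\omega+\Delta)^2+\frac{u\gamma_l\lambda}{\lambda+m_p\gamma_l}\right)(\lambda^2+\omega^2)=\epsilon^2 .$$
With $b:=\Delta(2\omega+\Delta)$, the root near $j\omega$ has
$$\sigma(m_p)=\frac{\epsilon^2u}{2b^2}\,\frac{m_p}{m_p^2+m_c^2}+O(\epsilon^4),\qquad m_c:=\frac\omega{\gamma_l}+\frac{\omega u}b .$$
Its trend therefore reverses at a gain tending to $m_c$ as $\epsilon\to0$. In this limit,
$$m_c\ge\frac{\omega}{\gamma_l}+\frac{u}{3\Delta}\ge\frac{\bar\rho}{6}.$$
Thus, for a single mode and $D=0$, the threshold $\kappa\bar\rho$ of Corollary 1 is optimal within the absolute factor $6\kappa<15$.

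## VI. Conclusions

For the reduced-order model of [1], one nonzero coefficient determines the effect of the droop on modal damping throughout an explicit high-gain range. A second does so throughout an explicit low-gain range. The constant $1+\sqrt2$ in both ranges is optimal. The total decay rate of the slow modes is strictly monotone above the sharp bound $(2\Omega+d)/\gamma_l$, whatever their spacing.

Theorem 1 does not classify intermediate gains or modes whose coefficient vanishes, and the constant $10$ has not been optimized. Measurement filters, voltage dynamics, and nonsymmetric network Jacobians lie outside the model.

## Appendix: Proof of Proposition 1

Condition (1) forces $h'(0)\ne0$ and $t<1/\kappa$. Hence $a:=2t/(1+t^2)<1/\sqrt2$. Let $\langle\cdot\rangle$ denote the mean over the unit circle, and put $x=\Re z$ and $x_-=\max(-x,0)$. Then $\langle x_-\rangle=1/\pi$ and $\langle x_-^2\rangle=1/4$.

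Differentiating Poisson's formula gives $h'(0)=2\langle xh\rangle$ and
$$T:=\frac{1+t^2}2\,h'(t)=\left\langle\frac{x-a}{(1-ax)^2}\,h\right\rangle=\langle xqh\rangle-a\,h(0), \tag{15}$$
where
$$q(x):=\frac{1-2a^2+a^3x}{(1-ax)^2}.$$
The hypotheses imply $0\le h\le d$ on the imaginary diameter. They also imply, for every continuous $w\ge0$ on $[-1,1]$, that
$$\langle xwh\rangle\ge-d\,\langle x_-w\rangle. \tag{16}$$

*Case 1: $h'(0)<0$.* On $[-1,1]$ we have $q'(x)=a(2-3a^2+a^3x)/(1-ax)^3>0$, and $q(1)>0$. So $w:=1-q/q(1)$ satisfies
$$0\le w\le1-\frac{q(-1)}{q(1)}=\frac{4a-2a^3}{1+2a-a^3}\le4a\le8t .$$
By (15), (16), and $h(0)\ge0$,
$$\frac T{q(1)}\le\frac{h'(0)}2-\langle xwh\rangle\le\frac{h'(0)}2+\frac{8td}\pi<0 .$$
The last inequality holds because (1) gives $|h'(0)|>10td$.

*Case 2: $h'(0)>0$.* Set $\varepsilon:=2a+a^2$, and choose $b\in(0,1)$ with $(1+b^2)/(1-b^2)=1+a$. Averaging Poisson's formula at $\pm jb$ gives
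$$\left\langle\frac h{1+\varepsilon x^2}\right\rangle=\frac{h(jb)+h(-jb)}{2(1+a)}\le d .$$
Define
$$p(x):=q(x)-\frac{a^3x}{1+\varepsilon x^2}=\frac{1-2a^2}{(1-ax)^2}+\frac{2a^4x^2(1+x)}{(1-ax)^2(1+\varepsilon x^2)} .$$
Since $a^3/\varepsilon\le a$, equation (15) yields
$$T=\langle xph\rangle-\left(a-\frac{a^3}\varepsilon\right)h(0)-\frac{a^3}\varepsilon\left\langle\frac h{1+\varepsilon x^2}\right\rangle\ge\langle xph\rangle-ad .$$
The second expression for $p$ shows that $p\ge p_0:=(1-2a^2)/(1+a)^2$ on $[-1,1]$. On $[-1,0]$, it also gives
$$p-p_0\le\big(2a(1-2a^2)+2a^4\big)(1+x)\le2a(1+x).$$
Applying (16) with $w=p-p_0$, we obtain
$$T\ge\frac{p_0}2h'(0)-ad\left[1+2\left(\frac1\pi-\frac14\right)\right]\ge\frac{p_0}2h'(0)-\frac54ad. \tag{17}$$

It remains to bound $p_0=(1-6t^2+t^4)/(1+t)^4$. Factoring the numerator gives
$$\frac{p_0}a=\left(\frac1t-\kappa\right)\frac{(1+t^2)(1-t^2/\kappa^2)(1+\kappa t)}{2(1+t)^4}.$$
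On $[0,1/\kappa]$ we have $(1+t^2)(1-t^2/\kappa^2)\ge1$. We also have $(1+t)^4\le2(1+\kappa t)$, because the left side is convex and the inequality holds at both endpoints. Hence $p_0/a\ge(1/t-\kappa)/4$. Finally, (17) and (1) give
$$\frac{8T}a\ge h'(0)\left(\frac1t-\kappa\right)-10d>0 .$$
∎
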